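# The Exchange Rate Between Integer Multiplications and Precision in Low-bitwidth Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bitwidth training computes real matrix products with integer kernels. When a kernel has spare capacity, because the gradient is sparse or because the kernel is called several times, that capacity can be spent on reducing variance. We determine the best possible exchange rate. Suppose an inner product of length $n$ may use $Rn$ multiplications of $b$-bit integers, with arbitrary nonlinear encoding of each operand. If the products are summed with arbitrary real weights, the minimax variance per coordinate is of order $2^{-(R+1)b}$. If they share one accumulator, it is of order $2^{-4Rb/(R+1)}$. Both rates hold for every real $R\ge1$, with constants depending only on $R$, and explicit unbiased quantizers attain them. A decoder that could read the same bits freely would achieve $2^{-2Rb}$. Thus, for every $R>1$, computing on quantized operands has a strictly worse exponent than storing them.

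## 1 Introduction

Fully quantized training (FQT) quantizes both operands of every matrix product so that the product can run on an integer kernel. Chen et al. [1] showed that unbiased gradient quantizers affect training through their variance, and they designed quantizers to reduce it. Their block Householder quantizer starts from the observation that most samples have almost zero gradient, so most of the kernel's work is wasted. It spreads an informative sample over $R$ rows and gains a factor of order $R$ in variance. This raises a basic question: *how much precision can spare multiplications buy?*

Existing work gives several partial answers.

*Linear transforms* control the dynamic range. They include rotations and redundant Kashin representations [2]. Sao et al. [3] characterize the best product-preserving transforms under independent rounding noise. In that model the variance remains of order $4^{-b}$.

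*Splitting schemes* cut each operand into $k$ digits and obtain $kb$ bits of precision from $k(k+1)/2$ kernel calls [4, 5]. Toom–Cook evaluation needs $2k-1$ calls [6, 7], and Chinese remaindering needs about $2k$ [8].

*Information theory* gives a lower bound. Ordentlich and Polyanskiy [9, 10] show that $Rb$ bits per entry allow error of order $4^{-Rb}$ and no less. Their decoder is unrestricted and need not be an integer kernel.

The closest lower bound for kernels is the classical theorem that multiplying two polynomials with $k$ coefficients takes $2k-1$ products [11, 12]. It assumes exact computation and linear encoders, and quantizers satisfy neither assumption. Approximation can in fact halve the corresponding threshold in coded matrix multiplication when operand precision is free [13]. To our knowledge, no earlier result rules out an integer kernel reaching the exponent of [9].

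This paper determines the exponents. Its contributions are the following.

1. We prove that $R$ kernel calls with weighted summation give $(R+1)b/2$ bits of precision and no more, up to an additive constant depending on $R$. After the first call, each call is worth half its bitwidth.
2. We prove that a single accumulator gives $2Rb/(R+1)$ bits, with the same qualification.
3. We construct unbiased quantizers that attain both rates for all real $R\ge1$. Even a small fraction of extra multiplications reduces the variance by a factor exponential in $b$.

## 2 Framework for Kernel-based Quantization

Every entry of a matrix product is an inner product of a row and a column. After scaling, we take these to be $x,y\in[-1,1]^n$. We write $\mathrm{SR}$ for stochastic rounding to an adjacent integer, which is unbiased. Logarithms are base 2 unless written $\ln$. Appendix A lists the notation.

### 2.1 Schemes

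A *scheme with $M$ multiplications* consists of two encoders. One maps $x$ to a code $f\in\{0,\dots,2^b-1\}^M$ and a real number $\alpha$. The other maps $y$ to a code $g$ of the same form and a real number $\alpha'$. The output is

$$\Phi=\sum_{i=1}^M w_if_ig_i+\alpha+\alpha'. \tag{1}$$

The encoders are arbitrary measurable maps of the whole vector. They may use private randomness and a shared seed. The real weights $w_i$ may depend on the seed. The terms $\alpha,\alpha'$ absorb zero points, so any $2^b$ consecutive integers can serve as the alphabet.

We call $R=M/n$ the *redundancy* and assume $R\ge1$. A scheme has a *single accumulator* if all its weights are equal. In that case a matrix product is one integer kernel call with inner dimension $M$.

Define the minimax variance

$$V=\inf\ \sup_{x,y\in[-1,1]^n}\frac{\mathrm{Var}[\Phi]}{n},$$

where the infimum is over schemes with $\mathbb E[\Phi]=\langle x,y\rangle$ for all $x,y$. Define $V_1$ in the same way for single-accumulator schemes. Variance $2^{-2p}$ corresponds to *$p$ bits of precision*.

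### 2.2 Side Information

Practical quantizers also use data-dependent scales. In a scheme with *$s$ bits of side information per entry*, the encoders first exchange messages whose transcript has at most $2^{sn}$ possible values. The codes, weights and additive terms may all depend on this transcript.

This covers block scales. It also covers floating-point multipliers: put the exponents in the transcript and regard the signed significands as the codes. Unless stated otherwise, $s=0$.

## 3 Theoretical Results

Our main result identifies both minimax variances. The symbol $\asymp_R$ means equality up to positive factors depending only on $R$.

**Theorem 1.** (Exchange rates) *For all $M\ge n\ge b\ge1$,*

$$V\asymp_R 2^{-(R+1)b},\qquad V_1\asymp_R 2^{-4Rb/(R+1)} .$$

The theorem combines the lower bounds below with the constructions of Section 4. Table 1 shows the resulting precisions. The lower bounds are proved in Appendix C.

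**Table 1.** Bits of precision, up to additive constants depending on $R$.

| $R$ | Digit splitting | Single accumulator | Weighted sum | Unrestricted decoder |
|---|---|---|---|---|
| 1 | $b$ | $b$ | $b$ | $b$ |
| 3/2 | $b$ | $6b/5$ | $5b/4$ | $3b/2$ |
| 2 | $b$ | $4b/3$ | $3b/2$ | $2b$ |
| 3 | $2b$ | $3b/2$ | $2b$ | $3b$ |
| 5 | $2b$ | $5b/3$ | $3b$ | $5b$ |

### 3.1 Weighted Accumulation

The first lower bound is explicit and also applies to biased schemes.

**Theorem 2.** (Weighted lower bound) *Let $x,y$ be independent and uniform on $[-1,1]^n$. Every scheme with $M=Rn\ge n$ multiplications and $s$ bits of side information per entry satisfies*

$$\frac1n\,\mathbb E\big(\Phi-\langle x,y\rangle\big)^2\ \ge\ \frac{2^{-(R+1)(b+4)-2s}}{(R+1)^2}.$$

To achieve $p$ bits of precision, each code must carry about $np$ bits of entropy. The two codes can hold $2Mb$ bits together, but they cannot use all of them. The target $\langle x,y\rangle$ is a bilinear form of rank $n$. In the other $M-n$ directions, the codes must therefore be nearly orthogonal: where one varies widely, the other varies little.

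Such a direction holds only $b$ useful bits between the two codes. This gives

$$2np\le 2nb+(M-n)b+O(M).$$

Very small weights could evade this argument. The proof handles them by discarding the low-order bits that they make irrelevant.

### 3.2 A Single Accumulator

Equal weights impose a further restriction, because the sum is then a multiple of one fixed number.

**Theorem 3.** (Single-accumulator lower bound) *There are absolute constants $c,C>0$ such that, for $x,y$ as in Theorem 2, every single-accumulator scheme with $M=Rn\ge n$ satisfies*

$$\frac1n\,\mathbb E\big(\Phi-\langle x,y\rangle\big)^2\ \ge\ \min\Big\{e^{-CR},\ cR^{-2}\,2^{-4Rb/(R+1)}\Big\}.$$

Here the proof uses the self-duality of $\mathbb Z^M$. If the first code approximates every input finely, Poisson summation limits the number of distinguishable short vectors available to the second.

### 3.3 Case Study: Sparse Gradients

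The weight gradient of a linear layer is $H^\top G$, where $H$ contains the activations and $G$ the output gradients. Its inner dimension is the batch size $N$. Consider the extreme case behind the block Householder quantizer: only $n$ rows of $G$ are nonzero. If both encoders know these rows, the usual kernel call has redundancy $R=N/n$.

Spreading each nonzero row over $R$ rows and rounding independently gives variance of order $4^{-b}/R$ per informative sample. The same kernel call can achieve $2^{-4Rb/(R+1)}$, and Theorem 3 shows that this exponent is optimal. At $R=3$, for example, a $b$-bit kernel behaves like a $3b/2$-bit kernel, up to a constant number of bits.

Chen et al. use their Householder transform for the activation gradient and keep an 8-bit quantizer for the weight gradient [1, Appendix E]. The two products differ in an essential way. In the activation gradient the batch is a free index, so each spare row can carry $b$ further bits of $G$. In the weight gradient the batch is summed over, and the smaller rates of Theorem 1 apply.

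## 4 Variance Optimal Quantizers

A scalar identity shows how the half-bit rate arises:

$$(1-\lambda)fg+\lambda f'g'=\big(f+\lambda(f'-f)\big)\big(g+\lambda(g'-g)\big)+\lambda(1-\lambda)(f'-f)(g'-g).$$

Put all four factors on a grid of step $2^{-b}$, take $\lambda=2^{-b/2}$, and let $f'-f$ and $g'-g$ have size at most $2^{-b/2}$. The two factors on the right then have resolution $2^{-3b/2}$, and the remainder has the same order. The constructions below extend this effect to every $R$ and make it unbiased. Their proofs are in Appendix D.

### 4.1 Digit Packing

Both constructions store the fractional digits of many coordinates in a few integers. A fixed linear map recovers these digits modulo integers. The idea is related to beta encoding in noise-shaping quantization [14].

**Lemma 1.** (Packing) *Let $\beta,\gamma\ge2$ and $r,m\ge1$ be integers with $m\beta\ge r\gamma$. Define $A\in\mathbb R^{r\times m}$ by*

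$$A_{ij}=2^{j\beta-i\gamma}\,\mathbf 1\{j\beta<i\gamma\},\qquad 1\le i\le r,\quad 0\le j<m.$$

*Every row and column of $A$ sums to at most $2/3$. For each $t\in\mathbb R^r$, one can sample $X\in\mathbb Z^r$ and $q\in\mathbb Z^m$ such that*

$$X+Aq=t+e,\qquad |e_i|\le2^{-\gamma},\qquad |q_j|\le2^\beta-1,$$

*where $e_1,\dots,e_r,q_0,\dots,q_{m-1}$ is a martingale difference sequence.*

### 4.2 Single-accumulator Quantizer

We place both operands in the $n$-dimensional subspace $\{(u,A^\top u)\}$ of $\mathbb R^M$. Lemma 1 makes the rounding error very small within this subspace, at the price of a larger error orthogonal to it. The larger errors are only ever multiplied by each other.

**Theorem 4.** *For all $M\ge n$ and $b\ge1$, there is an unbiased single-accumulator scheme with $\mathrm{Var}[\Phi]\le C_R\,n\,2^{-4Rb/(R+1)}$ for every input.*

### 4.3 Weighted Quantizer

Write $R=2k-1+2\theta$, with integer $k\ge1$ and $0\le\theta<1$. We use $(2k-1)n$ multiplications for an exact Toom–Cook product of the leading digits. Lemma 1 supplies about $\theta b$ further bits of each operand, using $\theta n$ multiplications per operand.

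**Theorem 5.** *Suppose $M\ge n$, and either $n\ge b$ or $M-n$ is even. There is an unbiased scheme with $\mathrm{Var}[\Phi]\le C_R\,n\,2^{-(R+1)b}$ for every input. For $R<3$ it uses at most two distinct weights.*

### 4.4 Computational Overhead

Neither construction needs shared randomness or side information. For rational $R$, both can be applied independently to blocks of fixed size. Encoding then takes $O_R(1)$ arithmetic operations per entry. Each row and column is encoded once, so for large matrices this cost is of lower order than the product. We have not optimized the constants or measured hardware performance.

## 5 Conclusions

We have determined how the variance of a quantized product depends on bitwidth and on the number of integer multiplications. Spare multiplications improve the exponent in $b$, whereas spreading followed by independent rounding improves only a prefactor. They never achieve the storage exponent when $R>1$.

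Two limitations remain. First, the constants depend on $R$, and they matter at very small bitwidths. The Toom–Cook step loses $O(R^2\log(2R))$ bits, so the regime of fixed $b$ and growing $R$ is not settled. Second, the lower bounds concern the linear accumulation in Eq. (1), with rows and columns encoded separately. They do not cover modular reconstruction [8] or fast matrix multiplication across rows. Modular reconstruction currently gives about $Rb/2$ bits, and it is open whether nonlinear post-processing can exceed $(R+1)b/2$.

## Broader Impact

These results are theoretical. They may help in choosing between wider multipliers, additional kernel calls and additional accumulators when designing hardware for training.

## Appendix A: Table of Notations

| Notation | Description |
|---|---|
| $n,\ M,\ R$ | Inner dimension, number of multiplications, and $M/n$ |
| $b,\ B$ | Bitwidth and $B=2^{b-1}$ |
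| $f,\ g,\ W$ | The two codes and $W=\mathrm{diag}(w_i)$ |
| $H,\ \mathsf h,\ I$ | Entropy, differential entropy, mutual information |
| $\sigma_j(\cdot)$ | Singular values in decreasing order |
| $\Lambda(N)$ | $\ln\sum_{z\in\mathbb Z^M}e^{-\pi z^\top Nz}$, for $N\succ0$ |

## Appendix B: Preliminary Knowledge

We use the Gaussian maximum-entropy bound $\mathsf h(x)\le\frac12\log\det(2\pi e\,\mathrm{Cov}\,x)$. Adding uniform noise on the unit cube to an integer vector $f$ gives

$$H(f)\le\tfrac12\log\det\big(2\pi e(\mathrm{Cov}f+I/12)\big). \tag{2}$$

In Propositions 1 and 2, the triples $(x,f,\alpha)$ and $(y,g,\alpha')$ are independent and square integrable. We put $\Phi=f^\top Wg+\alpha+\alpha'$ and assume

$$\mathbb E(\Phi-\langle x,y\rangle)^2\le n\varepsilon^2 .$$

**Proposition 1.** (Information in one code) *If $x,y$ have finite differential entropies, then*

$$I(x;f)\ge\mathsf h(x)+\mathsf h(y)-n\log(2\pi e\,\varepsilon).$$

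*The same bound holds for $I(y;g)$.*

*Proof.* Let $r$ be the residual of the best affine estimate of $x$ from $f$. Put $\Sigma=\mathrm{Cov}\,r$, $\Sigma'=\mathrm{Cov}\,y$ and $T=\langle r,y-\mathbb Ey\rangle$. Independence and the orthogonality of $r$ to $1$ and $f$ give

$$\mathbb E[T\Phi]=0,\qquad \mathbb E[T\langle x,y\rangle]=\mathbb E[T^2]=\mathrm{tr}(\Sigma\Sigma').$$

By Cauchy–Schwarz, $\mathrm{tr}(\Sigma\Sigma')\le n\varepsilon^2$. By AM–GM, $\det\Sigma\det\Sigma'\le\varepsilon^{2n}$. The maximum-entropy bound now gives $\mathsf h(x\mid f)+\mathsf h(y)\le n\log(2\pi e\,\varepsilon)$. ∎

**Proposition 2.** (Near orthogonality) *Let $K=\mathrm{Cov}f$ and $K'=\mathrm{Cov}\,g$, with decreasing eigenvalues $a_i$ and $c_i$. Then*

$$\Big(\min_i w_i^2\Big)\sum_{i=1}^{M-n}a_{n+i}\,c_{M+1-i}\ \le\ \sum_{j>n}\sigma_j\big(K^{1/2}WK'^{1/2}\big)^2\ \le\ n\varepsilon^2 .$$

*Proof.* View $\Phi$ as a Hilbert–Schmidt kernel between the two probability spaces. Centering in both arguments is an orthogonal projection. It maps $\Phi$ to $(f-\mathbb Ef)^\top W(g-\mathbb Eg)$, whose nonzero singular values are those of $K^{1/2}WK'^{1/2}$. It maps $\langle x,y\rangle$ to a kernel of rank at most $n$. The Eckart–Young theorem gives the second inequality.

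The middle expression equals $\|(I-P)K^{1/2}WK'^{1/2}\|_F^2$ for an orthogonal projection $P$ of rank $n$. By interlacing,

$$\sigma_i\big((I-P)K^{1/2}W\big)^2\ge a_{n+i}\min_l w_l^2,\qquad i\le M-n.$$

Now apply the trace inequality $\mathrm{tr}(ST)\ge\sum_i\lambda_i(S)\lambda_{M+1-i}(T)$, valid for positive semidefinite matrices with decreasingly ordered eigenvalues. ∎

The next proposition uses natural logarithms. Its lattice estimates go back to Banaszczyk [15].

**Proposition 3.** (Discrete Gaussian smoothing)

*(i) The function $\Lambda$ is nonincreasing in the semidefinite order, and $\Lambda(N^{-1})=\Lambda(N)+\frac12\ln\det N$. For $\rho\ge1$,*

$$\Lambda(\rho^2N)\le\Lambda(N)\le\Lambda(\rho^2N)+M\ln\rho .$$

*(ii) Let $0\prec N_1\preceq N_2$. Let $f$ be a random vector in $\mathbb Z^M$ with $\mathrm{tr}(N_1\mathrm{Cov}f)\le M$. Let $z\in\mathbb Z^M$ be independent of $f$, with probabilities proportional to $e^{-\pi z^\top N_2z}$. Then*

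$$\mathbb E[z^\top N_2z]\le\frac M{2\pi},\qquad I(f;f+z)\le\Lambda(N_1)-\Lambda(N_2)+4M .$$

*Proof.* Monotonicity is immediate, and the identity is Poisson summation. Together they show that $\Lambda(tN)+\frac M2\ln t$ is nondecreasing in $t$. This proves (i). Differentiating at $t=1$ gives the moment bound in (ii).

Poisson summation also gives $\sum_ve^{-\pi(v-\mu)^\top N_1(v-\mu)}\le e^{\Lambda(N_1)}$ for every $\mu$. Take $\mu=\mathbb Ef$. Since $\mathbb Ez=0$, the Gibbs inequality yields

$$H(f+z)\le\Lambda(N_1)+\pi\,\mathbb E\big[(f+z-\mu)^\top N_1(f+z-\mu)\big]\le\Lambda(N_1)+\pi M+M/2 .$$

Finally, $H(z)\ge\Lambda(N_2)$ and $I(f;f+z)=H(f+z)-H(z)$. ∎

## Appendix C: Proofs

We may assume that the mean squared error is finite. By shifting the codes and adjusting $\alpha,\alpha'$, we may also assume $|f_i|,|g_i|\le B=2^{b-1}$.

### C.1 Proof of Theorem 2

Condition on the shared seed and the transcript. The two encoders' inputs and private randomness remain independent, because a transcript restricts each side separately. The weights are now fixed. Let

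$$\kappa=2n-\mathsf h(x)-\mathsf h(y)$$

for the conditional laws. The average of $\kappa$ is the information in the transcript about $(x,y)$ given the seed, so $\mathbb E\kappa\le sn$. Let $\varepsilon>0$ be any number for which the conditional mean squared error is at most $n\varepsilon^2$.

**Step 1: remove small weights.** If $w_i=0$, replace that term by $f_i=g_i=0$ with weight $\varepsilon/B$. If $0<|w_i|<\varepsilon/B$, put $\tau=\varepsilon/(|w_i|B)>1$ and make the replacements

$$f_i\leftarrow\mathrm{SR}(f_i/\tau),\qquad g_i\leftarrow\mathrm{SR}(g_i/\tau),\qquad w_i\leftarrow\tau^2w_i,$$

using independent roundings. The new codes are integers of magnitude at most $B$. The new weight has magnitude $\tau\varepsilon/B\ge\varepsilon/B$.

Given the original codes, each replacement is unbiased. We claim that it adds variance at most $\varepsilon^2$. In terms of the original weight and codes:

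- If $\tau\le B$, the added variance is at most $w_i^2(B^2\tau^2/2+\tau^4/16)\le w_i^2\tau^2B^2=\varepsilon^2$.
- If $\tau>B$, then $\mathbb E[(\tau\,\mathrm{SR}(f_i/\tau))^2]=\tau|f_i|\le\tau B$, and likewise for $g_i$. The added variance is again at most $w_i^2\tau^2B^2=\varepsilon^2$.

The modified scheme therefore has $\min_i|w_i|\ge\varepsilon/B$ and mean squared error at most $(M+n)\varepsilon^2$. From now on $f,g$ denote its codes.

**Step 2: bound the entropies from below.** Apply Proposition 1 with error parameter $\varepsilon\sqrt{R+1}$. Since $\log(2\pi e)<4.095$,

$$\frac{H(f)+H(g)}n\ge2\log\frac1\varepsilon-\log(R+1)-4.19-\frac{2\kappa}n. \tag{3}$$

**Step 3: bound the entropies from above.** Let $a_i,c_i$ be the decreasing eigenvalues of the two covariance matrices. Each sequence sums to at most $MB^2$. Proposition 2 gives

$$\sum_{i=1}^{M-n}a_{n+i}c_{M+1-i}\le(M+n)B^2\le2MB^2 .$$

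Put $\tilde a_i=a_i+1/12$ and $\tilde c_i=c_i+1/12$. Then

$$\sum_{i=1}^{M-n}\tilde a_{n+i}\tilde c_{M+1-i}\le2.2MB^2,\qquad\sum_{i\le n}\tilde a_i\le1.1MB^2,\qquad\sum_{i\le n}\tilde c_i\le1.1MB^2 .$$

Apply AM–GM to these three sums and use Eq. (2):

$$\frac{H(f)+H(g)}n\le R\log(2\pi e)+\frac{R-1}2\log\frac{2.2RB^2}{R-1}+\log(1.1RB^2).$$

The middle term is zero when $R=1$. Since $(R-1)\log\frac R{R-1}\le\log e$, we obtain

$$\frac{H(f)+H(g)}n\le(R+1)b+3.67R-0.7+\log R. \tag{4}$$

**Step 4: combine.** Equations (3) and (4) imply

$$2\log\frac1\varepsilon\le(R+1)(b+4)+2\log(R+1)+\frac{2\kappa}n .$$

Thus the conditional mean squared error is at least $n\,2^{-(R+1)(b+4)-2\kappa/n}/(R+1)^2$. Averaging, Jensen's inequality and $\mathbb E\kappa\le sn$ finish the proof. ∎

### C.2 Proof of Theorem 3

In this proof, information is measured in nats and all implied constants are absolute. Fix the seed. Let $w$ be the common weight and let the mean squared error be $n\varepsilon^2$. Theorem 2 gives $\varepsilon>0$, and we may assume $\varepsilon\le1/6$.

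**Step 1: bound the weight.** We have $\mathbb E\langle x,y\rangle^2=n/9$, so Cauchy–Schwarz gives

$$\mathbb E[\Phi\langle x,y\rangle]\ge n/9-n\varepsilon/3\ge n/18 .$$

The left side equals $w\sum_i\langle\mathbb E[f_ix],\mathbb E[g_iy]\rangle$. By Bessel's inequality, both vectors in each term have squared norm at most $B^2/3$. Hence $|w|\ge1/(6RB^2)$.

If $|w|>\varepsilon$, replace $(g,w)$ by $(kg,w/k)$ with $k=\lceil|w|/\varepsilon\rceil$. This preserves the output and the integrality of the codes. We will not use their range again. In either case, $\rho=\varepsilon/|w|$ now satisfies

$$1\le\rho\le\max\{2,\ 6RB^2\varepsilon\}. \tag{5}$$

**Step 2: a determinant estimate.** Let $K=\mathrm{Cov}f+\eta I$ and $K'=\mathrm{Cov}\,g+\eta I$, with $\eta>0$ small. Let $\mu_j$ be the singular values of $K^{1/2}K'^{1/2}/\rho$.

At $\eta=0$, Proposition 2 gives $\sum_{j>n}\mu_j^2\le n$. Also, the doubly centered kernel has norm at most $\sqrt n(1/3+\varepsilon)$, so $\sum_j\mu_j^2\le n/(4\varepsilon^2)$. Choose $\eta$ so that these sums remain at most $2n$ and $n/\varepsilon^2$. Define

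$$N_1=K'^{-1},\qquad N_2=K'^{-1}+K/\rho^2 .$$

Using concavity for the first $n$ terms and $\ln(1+t)\le t$ for the others,

$$\frac12\ln\frac{\det N_2}{\det N_1}=\frac12\sum_j\ln(1+\mu_j^2)\le n\ln\frac1\varepsilon+2n. \tag{6}$$

**Step 3: smooth the second code.** Apply Proposition 3(ii) to $g$ with the matrices $N_1\preceq N_2$. Add $w\langle f-\mathbb Ef,z\rangle$ to $\Phi$. The result has the form of Eq. (1) with codes $f$ and $g+z$. Its mean squared error has increased by at most

$$w^2\,\mathbb E[z^\top Kz]\le\varepsilon^2\,\mathbb E[z^\top N_2z]\le\varepsilon^2M .$$

Proposition 1 and data processing give $I(g;g+z)\ge n\ln(1/\varepsilon)-O(M)$. Therefore

$$n\ln\frac1\varepsilon\le\Lambda(N_1)-\Lambda(N_2)+O(M). \tag{7}$$

**Step 4: smooth the first code.** Return to the unsmoothed codes. Apply Proposition 3(ii) to $f$ with

$$(\rho^2N_2)^{-1}\preceq(\rho^2N_1)^{-1}=K'/\rho^2 .$$

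The trace condition holds because $\rho^2N_2\succeq K$. The added error is at most $w^2\mathbb E[z^\top K'z]\le\varepsilon^2M$. As in Step 3,

$$n\ln\frac1\varepsilon\le\Lambda\big((\rho^2N_2)^{-1}\big)-\Lambda\big((\rho^2N_1)^{-1}\big)+O(M).$$

Apply Poisson summation to both terms and use Eq. (6). The terms $n\ln(1/\varepsilon)$ cancel, leaving

$$\Lambda(\rho^2N_1)\le\Lambda(\rho^2N_2)+O(M). \tag{8}$$

**Step 5: compare the two scales.** Proposition 3(i) and Eq. (8) give

$$\Lambda(N_1)\le\Lambda(\rho^2N_1)+M\ln\rho\le\Lambda(N_2)+M\ln\rho+O(M).$$

With Eq. (7), this yields $\ln(1/\varepsilon)\le R\ln\rho+O(R)$. By Eq. (5), either

$$\varepsilon\ge e^{-O(R)}\qquad\text{or}\qquad\varepsilon^{R+1}\ge e^{-O(R)}(6RB^2)^{-R}.$$

This is the claimed bound for each seed. Averaging over the seed completes the proof. ∎

## Appendix D: Variance of Specific Quantizers

All roundings use fresh private randomness. Signed codes of magnitude at most $2^{b-2}$ fit the alphabet after a zero-point shift.

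### D.1 Proof of Lemma 1

The nonzero entries in each row or column form a geometric sequence with largest term at most $1/2$ and ratio at most $1/4$. Their sum is at most $2/3$.

Set $Z_0=0$. For $i=1,\dots,r$, define

$$D_i=\mathrm{SR}\big(2^\gamma t_i-2^{-(i-1)\gamma}Z_{i-1}\big)\bmod2^\gamma,\qquad Z_i=Z_{i-1}+2^{(i-1)\gamma}D_i .$$

Let $e_i$ be $2^{-\gamma}$ times the rounding error at step $i$. Then $2^{-i\gamma}Z_i\equiv t_i+e_i\pmod1$. Later digits do not change this congruence, so it also holds with $Z_r$ in place of $Z_i$.

Next set $Y_0=Z_r$. For $j=0,\dots,m-1$, define

$$Y_{j+1}=\mathrm{SR}(Y_j/2^\beta),\qquad q_j=Y_j-2^\beta Y_{j+1}.$$

Each $e_i$ and $q_j$ has mean zero given all earlier steps and satisfies the stated bound. Moreover,

$$Z_r=\sum_jq_j2^{j\beta}+2^{m\beta}Y_m .$$

Divide by $2^{i\gamma}$. Since $m\beta\ge r\gamma$, all terms omitted from $(Aq)_i$ are integers. Thus $(Aq)_i\equiv t_i+e_i\pmod1$, and $X=t+e-Aq$ is an integer vector. ∎

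### D.2 Proof of Theorem 4

Set

$$d=b-4,\qquad\beta=\Big\lfloor\frac d{R+1}\Big\rfloor,\qquad\gamma=\lfloor(R-1)\beta\rfloor .$$

If $\min(\beta,\gamma)<2$, then $2Rb/(R+1)\le b+O_R(1)$, and ordinary stochastic rounding proves the theorem. Otherwise, take $A$ from Lemma 1 with $r=n$ and $m=M-n$. Define

$$u=2^dx,\qquad u'=2^d(I+AA^\top)^{-1}y .$$

Since $\|AA^\top\|_{\infty\to\infty}\le4/9$, both vectors have entries of magnitude at most $2^{d+1}$.

To encode $u$, first draw $F^0=\mathrm{SR}(A^\top u)$. Apply Lemma 1 to $t=(I+AA^\top)u-AF^0$, obtaining $X,q,e$. Put

$$F=F^0+q,\qquad f=(X,F),\qquad\xi=F-A^\top u .$$

Then

$$f=(u,A^\top u)+\zeta,\qquad\zeta=(e-A\xi,\ \xi).$$

The entries of $e$ and $\xi$ are centered and uncorrelated, with $|e_i|\le2^{-\gamma}$ and $|\xi_j|\le2^\beta$. Since $\|A\|_2\le2/3$, we have $\mathbb E\zeta=0$ and $\mathrm{Cov}\,\zeta\preceq O(4^\beta)I$. Also $\|f\|_\infty\le2^{d+2}=2^{b-2}$.

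Encode $u'$ independently to obtain $g$, with errors $e',\zeta'$. The cross terms involving $\xi$ and $\xi'$ cancel, so

$$\langle f,g\rangle=4^d\langle x,y\rangle+\langle e,u'\rangle+\langle u,e'\rangle+\langle\zeta,\zeta'\rangle .$$

Hence $\Phi=4^{-d}\langle f,g\rangle$ is unbiased. Independence gives $\mathrm{Var}\langle\zeta,\zeta'\rangle=\mathrm{tr}(\mathrm{Cov}\,\zeta\ \mathrm{Cov}\,\zeta')$, and therefore

$$\mathrm{Var}[\Phi]=O\big(n\,4^{-d-\gamma}+M\,16^{\beta-d}\big).$$

Finally, $d+\gamma\ge2Rd/(R+1)-R$ and $d-\beta\ge Rd/(R+1)$. Both terms are $O_R(n\,2^{-4Rb/(R+1)})$. ∎

### D.3 Proof of Theorem 5

Write $R=2k-1+2\theta$ as in Section 4.3, and set

$$d=b-3-\lceil k\log k\rceil,\qquad\delta=2^{2-kd},\qquad m=\lfloor\theta n\rfloor,\qquad\gamma=\lfloor\theta d\rfloor-2 .$$

If $d<2$, then $b$ is bounded in terms of $R$ and ordinary stochastic rounding suffices. Assume $d\ge2$.

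**Exact product of leading digits.** An integer $X$ with $|X|\le2^{kd}$ can be written as $P_X(2^d)$, where $P_X$ has degree below $k$ and integer coefficients of magnitude at most $2^d$. At each integer $t$ with $|t|\le k-1$,

$$|P_X(t)|\le2^dk^k\le2^{b-3}.$$

Lagrange interpolation at these $2k-1$ points gives

$$XY=\sum_{|t|\le k-1}L_t(2^d)\,P_X(t)P_Y(t),$$

with fixed weights $L_t(2^d)$. Thus the inner product of two such integer vectors can be computed exactly with $(2k-1)n$ multiplications.

If $\gamma<2$, apply this to $\mathrm{SR}(x/\delta)$ and $\mathrm{SR}(y/\delta)$. The variance is $O(n\delta^2)$. Since $\theta d<4$, this is $O(n2^{-(R+1)d})$, as required.

**Further digits.** Suppose $\gamma\ge2$, and let $\beta=d-\gamma\ge2$. Either hypothesis of the theorem gives $md\ge n\gamma$; if $M-n$ is even, note that $m=\theta n$. Equivalently, $m\beta\ge(n-m)\gamma$. Take $A$ from Lemma 1 with $r=n-m$, and let $\widehat A$ be $I_m$ stacked on top of $A$.

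Put $v=x/\delta$. For its first $m$ coordinates, write

$$\mathrm{SR}(2^\gamma v_j)=2^\gamma X_j^0+D_j,\qquad X_j^0\in\mathbb Z,\quad0\le D_j<2^\gamma .$$

Apply Lemma 1 to $t=v_{>m}-2^{-\gamma}AD$, obtaining $X_{>m}$ and $q$. Set $X_{\le m}=X^0-q$ and $F=2^\gamma q+D$. By construction,

$$\hat x=\delta\big(X+2^{-\gamma}\widehat AF\big)$$

is unbiased for $x$. Its coordinate errors are uncorrelated and bounded by $\delta2^{-\gamma}$. Moreover,

$$\|F\|_\infty\le2^d,\qquad\|X\|_\infty\le2^{kd-2}+1+2^{d-\gamma}\le2^{kd}.$$

Construct $\hat y=\delta(Y+2^{-\gamma}\widehat AG)$ independently in the same way. Then $\langle\hat x,\hat y\rangle$ is unbiased, has variance $O(n\delta^24^{-\gamma})$, and satisfies

$$\langle\hat x,\hat y\rangle=\delta^2\langle X,Y\rangle+\delta2^{-\gamma}\big\langle F,\widehat A^\top\hat y\big\rangle+\delta2^{-\gamma}\big\langle\widehat A^\top\delta X,G\big\rangle .$$

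Compute the first term exactly as above. The vectors $\widehat A^\top\hat y$ and $\widehat A^\top\delta X$ each depend on only one operand, and their entries have magnitude at most 8. Round them stochastically to multiples of $2^{3-d}$. The resulting integer codes have magnitude at most $2^d$.

These $2m$ roundings are conditionally independent and unbiased. Each adds variance at most

$$\big(\delta2^{-\gamma}\cdot2^d\cdot2^{3-d}\big)^2=64\,\delta^24^{-\gamma}.$$

The scheme uses $(2k-1)n+2m\le M$ multiplications, and

$$\mathrm{Var}[\Phi]=O\big(n\,4^{-kd-\gamma}\big)=O\big(n\,2^{-(R+1)d}\big)\le C_R\,n\,2^{-(R+1)b}.$$

When $k=1$, the only weights are $\delta^2$ and $\delta2^{3-d-\gamma}$. ∎

For an unbiased scheme, the worst-case variance is at least the mean squared error under uniform inputs. Theorems 2–5 therefore prove Theorem 1.
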